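# Exponential Families and Amalgamation in Compositional Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parts of a composition are routinely merged, as when microbial species are pooled into genera. A parametric model that is correct before such an amalgamation should remain correct after it. We determine the exponential families on simplices that have this property. The densities are assumed only to be real-analytic in the open simplex. No independence, interaction structure or boundary behavior is prescribed, and the number of parameters may grow arbitrarily with the number of parts. We prove that, once the number of parts is large, only the Dirichlet distributions and the inverse Gaussian simplex distributions remain. Closure under subcompositions leaves the Dirichlet family alone. Consequently no such family can model a positive correlation between two parts, and neither the logistic normal family nor the compositional kernel exponential family can be made closed by adding sufficient statistics.

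## 1 Introduction

A microbiome sample is reported as the relative abundances of $D$ taxa. It is therefore a point of a simplex, whose interior we write as
$$\mathcal S_D=\{x\in\mathbb R^D:\ x_i>0,\ x_1+\dots+x_D=1\}.$$
The number $D$ is seldom fixed by nature: strains are merged into species, and rare taxa are pooled. Every such change is a succession of permutations and *amalgamations*
$$(x_1,x_2,x_3,\dots,x_D)\longmapsto(x_1+x_2,x_3,\dots,x_D).\tag{1}$$

The Dirichlet family is preserved by (1), but its dependence structure is too rigid for most data. The logistic normal family (Aitchison and Shen, 1980) has a free covariance matrix, but is not preserved by (1). The search for a class with the advantages of both goes back to Aitchison (1982, 1985, 1986). We show that among analytic exponential families this search cannot succeed.

### 1.1 Methodological Motivation

Li and Ahn (2022) construct finite-dimensional reproducing kernel Hilbert spaces on the simplex. Using them as spaces of sufficient statistics, they obtain a compositional exponential family with flexible dependence and with densities that do not vanish on the boundary. Other recent exponential families are due to Gordon-Rodriguez et al. (2020), Yu et al. (2021) and Scealy and Wood (2023).

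The kernel construction accepts any finite-dimensional function space. It thus raises a question that no study of individual models can answer: is there *any* choice of these spaces, one for each $D$, for which the resulting models are compatible with amalgamation?

### 1.2 Contributions of the Present Work

**Definition 1.1.** A *compositional exponential family* consists of the following, for each $D\ge2$:

- a finite-dimensional affine space $L_D$ of real-analytic functions on $\mathcal S_D$, whose direction space $V_D$ contains the constants;
- a nonempty, relatively open, convex set $\Theta_D\subset L_D$, stable under adding constants, with $\int e^\ell<\infty$ for $\ell\in\Theta_D$.

Its members are the laws with Lebesgue density proportional to $e^\ell$, $\ell\in\Theta_D$. The family is *closed* if permutations of the parts and the map (1) take members to members.

Thus $V_D$ is the space of sufficient statistics, and the analytic base measure is arbitrary.

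**Theorem 1.2.** *For every closed family, one of the following descriptions of $L_D$ holds, up to additive constants, for all sufficiently large $D$.*

*(a) Dirichlet: $L_D=\{\sum_i(a_i-1)\log x_i:\ a\in\mathbb R^D\}$.*

*(b) Dirichlet with fixed concentration: the same, subject to $\sum_i a_i=A$, where $A>0$ does not depend on $D$.*

*(c) Inverse Gaussian simplex: $L_D=\{-\frac32\sum_i\log x_i-\sum_i a_i/x_i:\ a\in\mathbb R^D\}$.*

*Conversely, each of these is closed when $\Theta_D$ is given by $a_1,\dots,a_D>0$.*

Family (c) is due to Barndorff-Nielsen and Jørgensen (1991). Some restriction on $D$ is necessary, because $L_2$ can be enlarged at will. If every member is an amalgamation of a member with more parts, then all members, for every $D$, have the stated form.

### 1.3 Why Exponential Families?

The classical characterizations of the Dirichlet law assume independence properties known as neutrality (Darroch and Ratcliff, 1971; Fabius, 1973; James and Mosimann, 1980). These are exactly the properties that newer models try to avoid. In Theorem 1.2 the product form of the density is a conclusion.

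The exponential structure is essential. Other classes are closed under amalgamation, such as normalized inverse Gaussian laws (Lijoi et al., 2005) and certain Dirichlet mixtures (Ongaro and Migliorati, 2013). Margins of exponential families have been studied through cuts (Barndorff-Nielsen, 1978) and projectivity (Shalizi and Rinaldo, 2013). Here the map between parameters is not restricted in any way.

The nearest classification in spirit is that of exact saddlepoint approximations, which singles out the normal, gamma and inverse Gaussian laws (Daniels, 1980; Blæsild and Jensen, 1985). The last step of our proof has that flavor.

### 1.4 Why Convolutions of Curves?

Given the amalgamation (1), the sufficient statistic lies on a curve. Closure forces many identities between convolutions of its conditional laws, and sums of curves are rigid.

We exploit this with several borrowed ideas: the Darmois–Skitovich method (Kagan et al., 1973), Terracini's tangent-space description of secant varieties, Bol's rank bound for webs (Pereira and Pirio, 2015), and a lower bound of the kind used for essential dimension (Buhler and Reichstein, 1997). The versions we need are proved below.

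Besides the uniqueness and continuity theorems for Laplace transforms, we quote three classical facts.

- **Marcinkiewicz (1939).** A law whose cumulant generating function is a polynomial near $0$ is normal. Throughout, "normal" includes point masses.
- **Hadamard.** Two nonzero entire functions of exponential type with the same zeros have ratio $e^{a\lambda+b}$.
- **Local normalization of analytic curves**, stated in Section A.3.

### 1.5 Structure of the Paper

Section 2 reduces the statistics of a closed family to functions of single parts, together with functions invariant under even permutations. Section 3 identifies both kinds and proves Theorem 1.2. Section 4 gives applications. The longer arguments are in the Appendix.

## 2 Geometric Foundations of Amalgamation

Fix a closed family, and put $q_D=\dim V_D$ and $\partial_{ij}=\partial/\partial x_i-\partial/\partial x_j$. "Generic" means outside a null set. We freely use that a nonzero analytic function on a connected domain is generically nonzero.

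The sets $\Theta_D$, $L_D$ and $V_D$ are invariant under permutations. Averaging gives a symmetric element $\ell_0\in\Theta_D$.

### 2.1 Fibers and Convolution Identities

Write $x=(w,s-w,x_3,\dots,x_D)$ and $u=(s,x_3,\dots,x_D)\in\mathcal S_{D-1}$. The *fiber* over $u$ is the segment $0<w<s$. Let
$$F(\ell,u)=\log\int_0^s e^{\ell(x)}\,dw .$$

Membership in a finite-dimensional affine space of functions is a system of affine equations, each involving finitely many values. It is therefore preserved by pointwise limits and by analytic continuation in a parameter.

**Lemma 2.1.** *There is a permutation-invariant set $U\subset\mathcal S_{D-1}$ of full measure such that, for every $\ell\in\Theta_D$, the function $F(\ell,\cdot)$ agrees on $U$ with an element of $L_{D-1}$.*

*Proof.* Closure gives such a set for all $\ell$ in a countable dense subset of $\Theta_D$. For $u\in U$, Hölder's inequality makes $F(\cdot,u)$ finite and convex on $\Theta_D$, hence continuous. Now pass to limits. ∎

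Let $T(x)\in V_D^*$ be evaluation at $x$, and let $\gamma_u(w)=T(x)$ be the image of the fiber. Let $\nu_u$ be the conditional law of $T$ given $u$ under $\ell_0$. Its log-Laplace transform at a small $v$ is $F(\ell_0+v,u)-F(\ell_0,u)$, which lies in $V_{D-1}$ as a function of $u$. Hence, for points of $U$,
$$\sum_{a=1}^r f(u_a)=\sum_{a=1}^r f(u_a')\ \ \forall f\in V_{D-1}\quad\Longrightarrow\quad \nu_{u_1}*\dots*\nu_{u_r}=\nu_{u'_1}*\dots*\nu_{u'_r}.\tag{2}$$

**Lemma 2.2.** *Let $\Phi(w,\tau)$ be a smooth map into a Euclidean space, defined near $(w^0,0)\in\mathbb R^r\times\mathbb R$. Suppose that, for almost every small $\tau$, the image of Lebesgue measure under $\Phi(\cdot,\tau)$ is absolutely continuous with respect to one fixed finite measure. Then $\Phi$ is not an immersion at $(w^0,0)$.*

*Proof.* Otherwise $\Phi$ is injective on a box $B\times I$. Then uncountably many of the disjoint sets $\Phi(B\times\{\tau\})$ have positive measure. ∎

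### 2.2 Separation of the Parts

**Definition 2.3.** The level $D$ is *separated* if $\partial_{12}(v-\pi v)=0$ for all $v\in V_D$ and all 3-cycles $\pi$ of $\{3,\dots,D\}$.

Let $V^0=\{v\in V_D:\partial_{12}v=0\}$. An element of $V^0$ is a function of $u$, and tilting by it commutes with amalgamation. Thus
$$V^0\subset V_{D-1}.\tag{3}$$
Let $Z\subset V_D^*$ be the annihilator of $V^0$. Put $k=\dim Z$ and $n=\lfloor(D-2)/3\rfloor$.

The next three lemmas hold for all $D$ above an absolute constant. They are proved in Sections A.1–A.3.

**Lemma 2.4.** *If $D$ is not separated, then the permutations of $\{3,\dots,D\}$ act faithfully on $Z$, and $k\ge n$. Moreover, for generic $u$ the tangent vectors $\gamma_u'(w)$, $0<w<s$, span $Z$.*

**Lemma 2.5.** *If $D$ is not separated, then $q_D\le(1+7/D)\,q_{D-1}+1$.*

**Lemma 2.6.** *Suppose $(1-\pi_1)\cdots(1-\pi_8)V_{D-1}=0$ for all disjoint 3-cycles $\pi_1,\dots,\pi_8$. Then $D$ is separated.*

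Let $\mathcal G_D$ be the space of analytic functions $g$ on $(0,1)$ such that $g(x_1)-g(x_2)\in V_D$. It is finite-dimensional. Write $A_D$ for the alternating group.

**Proposition 2.7.** *If $D\ge7$ is separated, every element of $V_D$ is an $A_D$-invariant function plus a sum $\sum_i g_i(x_i)$ with $g_i\in\mathcal G_D$.*

*Proof.* The space $V_D$ is spanned by its $A_D$-invariants and by the functions $f=v-\pi v$ with $\pi$ a 3-cycle, say on $\{i,j,l\}$. By separation, $f$ is unchanged by transfers of mass among the other parts. So $f=f(x_i,x_j,x_l)$.

Take $h\notin\{i,j,l\}$. By separation again, $\partial_{ih}f=\partial f/\partial x_i$ is invariant under the 3-cycles avoiding $i$ and $h$. It therefore depends on $x_i$ alone. Hence $f=g_i(x_i)+g_j(x_j)+g_l(x_l)$. Finally $f-(ih)f=g_i(x_i)-g_i(x_h)$, so $g_i\in\mathcal G_D$. ∎

**Theorem 2.8.** *Every sufficiently large $D$ is separated. The spaces $\mathcal G_D$ are eventually equal to one space $\mathcal G$, which contains a nonconstant function.*

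*Proof.* Suppose no large $D$ is separated. Lemma 2.5 then gives $q_D=O(D^7)$.

Decompose $V_D\otimes\mathbb C$ under the group generated by $N=\lfloor D/3\rfloor$ disjoint 3-cycles. If a character that is nontrivial on exactly $j$ cycles occurs, so do its $\binom Nj2^j$ conjugates. For $8\le j\le N$ this number is at least $\min\{\binom N8,2^{N/2}\}$, which exceeds $q_D$ for large $D$. So every character that occurs has $j\le7$. The hypothesis of Lemma 2.6 then holds for all large $D$, a contradiction.

Thus there are arbitrarily large separated levels. If $D-1$ is separated, Proposition 2.7 gives $(1-\pi_1)(1-\pi_2)V_{D-1}=0$ for disjoint 3-cycles. So $D$ is separated by Lemma 2.6, and the first claim follows by induction.

Applying (3) to $g(x_3)-g(x_4)$ gives $\mathcal G_D\subset\mathcal G_{D-1}$, so these spaces stabilize. If $\mathcal G$ contained only constants, every member at a large level would have equal means. But amalgamating $\ell_0$ produces the means $2/D$ and $1/D$. ∎

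From now on $D$ is large. Put
$$L_D^+=L_D+\Big\{\sum_i g_i(x_i):g_i\in\mathcal G\Big\}.$$
Every element of this finite-dimensional affine space is an $A_D$-invariant function plus such a sum.

## 3 Sufficient Statistics of Closed Families

### 3.1 An Exchange Identity

Let $\mathbf g=(g^1,\dots,g^\kappa)$ be a basis of $\mathcal G$ modulo constants. For $u=(s,t,z)\in U$ and small $\theta=(\theta_1,\theta_2)\in\mathbb R^{2\kappa}$, put
$$M_\theta(s,t,z)=\int_0^s\exp\{\ell_0(w,s-w,t,z)+\theta_1\cdot\mathbf g(w)+\theta_2\cdot\mathbf g(s-w)\}\,dw .$$
Subtracting $(\theta_1+\theta_2)\cdot\mathbf g(t)$ from the exponent gives an element of $\Theta_D$. Hence
$$\log M_\theta\in L_{D-1}^+\quad\text{on }U.\tag{4}$$
The same holds with any $\ell\in\Theta_D$ in place of $\ell_0$.

**Lemma 3.1.** *There is a vector $\varphi(\theta)\in\mathbb R^\kappa$ such that, on $U$,*
$$\frac{M_\theta(s,t,z)}{M_\theta(t,s,z)}=\exp\{\varphi(\theta)\cdot(\mathbf g(s)-\mathbf g(t))\}.\tag{5}$$

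*Proof.* By (4), $\log M_\theta$ is an $A_{D-1}$-invariant function plus $h(s)+\tilde h(t)+\sum_jh_j(z_j)$, with all these one-variable functions in $\mathcal G$. Since $M_\theta$ is symmetric in $z$, invariance under 3-cycles shows that the $h_j$ differ only by constants. Now apply the even permutation that exchanges $s$ with $t$ and also exchanges two entries of $z$. ∎

### 3.2 Statistics of a Single Part

**Theorem 3.2.** *The space $\mathcal G$ is spanned by $1$ and one function $g$, where either $g(x)=\log x$ or $g(x)=-x^{-\beta}$ with $\beta>0$.*

We set $\beta=0$ in the first case. The proof, given in Section A.4, draws four successive conclusions from (5):

1. No nonconstant element of $\mathcal G$ has a finite limit at $0$.
2. The dimension $\kappa$ equals $1$.
3. The function $g$ is monotone near $0$.
4. The derivative $g'$ is a power.

### 3.3 Further Reduction to Product Densities

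It remains to determine the base measure and the invariant statistics. For $0<p<1$, the *splitting* of a function $f$ on $\mathcal S_D$ is the function
$$f_p(s,x_3,\dots,x_D)=f(ps,(1-p)s,x_3,\dots,x_D)$$
on $\mathcal S_{D-1}$. Put $\tilde L_D=L_D^++(1+\beta/2)\sum_i\log x_i$.

**Lemma 3.3.** *Splitting maps $\tilde L_D$ into $\tilde L_{D-1}$.*

*Proof.* Let $\ell\in\Theta_D$ and $h(w)=p^{\beta+1}g(w)+(1-p)^{\beta+1}g(s-w)$. This function is strictly concave, with its maximum at $w=ps$. As functions of $s$, the value $h(ps)$ belongs to $\mathcal G$ and $h''(ps)$ is a negative multiple of $s^{-\beta-2}$.

By (4) and analytic continuation, $\log\int e^{\ell+\lambda h}dw$ belongs to $L_{D-1}^+$ on $U$ for every $\lambda>0$. As $\lambda\to\infty$, Laplace's method shows that it equals
$$\lambda h(ps)+\ell_p(u)+(1+\beta/2)\log s-\tfrac12\log\lambda+C_p+o(1).$$
Therefore $\ell_p+(1+\beta/2)\log s\in L^+_{D-1}$.

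This extends affinely to all $\ell\in L_D$. It extends to $L_D^+$ because $\mathcal G$ is invariant under dilations. Adding the logarithmic terms gives the claim. ∎

**Lemma 3.4.** *Let $f$ be analytic on $\mathcal S_D$, and call its first $m\ge6$ coordinates active. Suppose that for $j=0,1,2,3$, every $j$-fold splitting of $f$ is symmetric in its first $m-j$ coordinates. Then $\partial_{12}f=0$.*

*Proof.* Fix $y\in\mathcal S_{D-3}$. Split active parts three times in succession, in proportions $p_1,p_2,p_3$, and evaluate $f$. By hypothesis the value $B(p_1,p_2,p_3)$ does not depend on which part is split at each stage.

Splitting three different parts of $y$ shows that $B$ is symmetric, and invariant under each map $p_i\mapsto1-p_i$. Splitting one part and then both of its pieces shows that $B$ is a symmetric function of
$$p_1p_2,\quad p_1(1-p_2),\quad(1-p_1)p_3,\quad(1-p_1)(1-p_3).$$
Put $(p_1,p_2,p_3)=(\frac12,\frac12,\frac12)+\xi$ with $\xi=(a,b,c)$. To first order, these four numbers are $\frac14+\frac12(a+b,\ a-b,\ c-a,\ -a-c)$.

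Suppose $B$ is not constant, and let $P(\xi)$ be its lowest nonconstant homogeneous Taylor term. Then $P$ is invariant under signed permutations. It is also invariant under the linearized exchange of the first and fourth numbers, which is
$$J\xi=\xi-\tfrac12(2a+b+c)(1,1,1).$$
Let $J'$ be the conjugate of $J$ by the exchange of $a$ and $b$. Then $JJ'\xi=\xi-\frac12(a-b)(1,1,1)$. Iterating this map shows that the polynomial $P$ is invariant under translation along $(1,1,1)$. By sign changes, the same holds for every direction $(\pm1,\pm1,\pm1)$. So $P$ is constant, a contradiction.

Thus $B$ is constant for every $y$. Splitting three different parts now gives $\partial_{12}f=0$. ∎

**Proposition 3.5.** *Every $\ell\in L_D$ has the form*
$$\ell(x)=-(1+\beta/2)\sum_i\log x_i+\sum_ia_i\,g(x_i)+c.\tag{6}$$

*Proof.* An $A_D$-invariant function is the sum of a symmetric and an antisymmetric function. We first remove the antisymmetric ones.

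Let $v$ be an antisymmetric element of the direction space of $\tilde L_D$. By Lemma 3.3, $v_p$ is a sum of a symmetric function, an antisymmetric function, and functions of single parts. Antisymmetrizing over $x_3,\dots,x_D$ fixes $v_p$ and kills all but the antisymmetric term. So $v_p$ is antisymmetric, and likewise its further splittings. Lemma 3.4 therefore applies to $v^2$. Since $v=0$ when $x_1=x_2$, we get $v=0$.

Hence, at all large levels, every element of $\tilde L_D$ is $\Psi+\sum_i a_ig(x_i)$ with $\Psi\in\tilde L_D$ symmetric. Lemma 3.4 applies to $\partial_{D-1,D}\Psi$ with $m=D-2$. It gives $\partial_{ij}\partial_{lh}\Psi=0$ for any four distinct indices.

It follows that $\partial_{1i}\partial_{1j}\Psi$ does not depend on the choice of distinct $i,j\ne1$, and that it is a function of $x_1$ alone. Call it $\psi''(x_1)$. The symmetric function $\Psi-\sum_i\psi(x_i)$ has zero Hessian, so it is constant.

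Apply Lemma 3.3 to $\Psi$, and compare $\Psi_p$ with its image under the exchange of $s$ and $x_3$. This shows that
$$\psi(ps)+\psi((1-p)s)-\psi(s)\in\mathcal G\qquad\text{for each }p .$$
Let $E=s\,d/ds$. The operator $E(E+\beta)$ commutes with dilations and has kernel $\mathcal G$. So $\omega=E(E+\beta)\psi$ satisfies $\omega(x)+\omega(y)=\omega(x+y)$ and is linear. Therefore $\psi$ is a linear function plus an element of $\mathcal G$. As $\sum x_i=1$, this gives (6). ∎

### 3.4 Proof of Theorem 1.2

We start with the converse. Dirichlet parameters add under amalgamation. For (c), the density $\sqrt{a/\pi}\,x^{-3/2}e^{-a/x}$ on $(0,\infty)$ has Laplace transform $e^{-2\sqrt{a\lambda}}$, so the numbers $\sqrt{a_i}$ add.

Now suppose $\beta>0$ in (6). Integrability forces $a_i>0$. Amalgamate the symmetric member, with $a_i=a$, and compare the result with (6) at level $D-1$. Writing $\lambda=as^{-\beta}$ and $Q(p)=p^{-\beta}+(1-p)^{-\beta}$, we obtain
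$$\int_0^1\{p(1-p)\}^{-1-\beta/2}e^{-\lambda Q(p)}\,dp=C\lambda^{-1/2}e^{-c\lambda},\qquad\lambda>a .$$
So $Q$ maps the measure $\{p(1-p)\}^{-1-\beta/2}dp$ to a multiple of $(Q-c)^{-1/2}dQ$ on $(c,\infty)$. In particular $c=\min Q=2^{1+\beta}$.

The map $Q$ is symmetric and two-to-one, so $Q'^2\{p(1-p)\}^{2+\beta}$ is proportional to $Q-c$. Equivalently,
$$\{(1-p)^{\beta+1}-p^{\beta+1}\}^2=K\{p^\beta+(1-p)^\beta-c\,p^\beta(1-p)^\beta\}.$$
Letting $p\to0$ gives $K=1$, and then $(\beta+2+o(1))\,p=(c-1+o(1))\,p^\beta$. Hence $\beta=1$.

Finally, $V_D$ contains every difference $g(x_i)-g(x_j)$. So in (6) the vector $a$ ranges over either $\mathbb R^D$ or a hyperplane $\sum a_i=A_D$.

For $\beta=0$, amalgamation preserves $\sum a_i$. A hyperplane at one large level therefore forces the same total at all higher levels, and we obtain (a) or (b).

For $\beta=1$, amalgamation increases $\sum a_i$ by $2\sqrt{a_1a_2}$. This is not constant on an open part of such a hyperplane. So $L_{D-1}$ is unconstrained, and we obtain (c). ∎

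## 4 Applications of the Classification

### 4.1 Subcompositions

The other basic operation on compositions deletes a part and rescales the remaining ones.

**Corollary 4.1.** *If a closed family is also preserved by subcompositions, it is of type (a).*

*Proof.* Deleting a part lowers the total of the Dirichlet parameters, which excludes (b).

In case (c), delete a part from the symmetric member. The result has density proportional to
$$\prod_i y_i^{-3/2}\int_0^1\exp\Big(-\frac a\rho\sum_i y_i^{-1}\Big)\,\mu(d\rho),$$
where $\rho$ is the retained mass and $\mu$ has a positive density. The logarithm of the integral is strictly convex in $\sum y_i^{-1}$. For a symmetric member of (c) it would be affine. ∎

### 4.2 Dependence and Boundary Behavior

**Corollary 4.2.** *In a closed family, let $X$ follow a member with sufficiently many parts.*

*(i) There is $c>0$ such that $\operatorname{Cov}(X_i,X_j)=-c\,\mathbb EX_i\,\mathbb EX_j$ for all $i\ne j$.*

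*(ii) If the density of $X$ is bounded and bounded away from zero, then $X$ is uniform.*

*(iii) The law of $X$ is not logistic normal.*

*Proof.* Statements (ii) and (iii) are read off from the densities in Theorem 1.2.

For (i), let $b_i=a_i$ in cases (a) and (b), and $b_i=\sqrt{a_i}$ in case (c). Consider all laws of the given type with a fixed total $\sum b_i$. By amalgamation, $\mathbb EX_i$ is a nonnegative additive function of $b_i$. Likewise $\mathbb EX_iX_j$ is a nonnegative function of $(b_i,b_j)$, additive in each argument. These functions are therefore linear and bilinear, which gives the formula. Summing it over $j\ne i$ yields $\operatorname{Var}X_i=c\,\mathbb EX_i(1-\mathbb EX_i)$, so $c>0$. ∎

The densities of Li and Ahn (2022), carried to the simplex by their radial map, are continuous and positive on its closure. By (ii), their family of any positive degree is contained in no closed family, whatever statistics are added. By (iii), the same is true of the logistic normal family and of its extension by Aitchison (1985).

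## 5 Discussion

Among analytic models, three properties cannot be had together: an exponential family structure, validity at every resolution, and flexible dependence. An analyst who wants flexible dependence must fix the resolution or leave the class of exponential families.

Three matters are not settled here. The proof uses analyticity in the open simplex, and we do not know whether smoothness suffices. We do not determine whether a closed family can have additional members at small levels $D\ge3$. Laws that put positive mass on the faces of the simplex lie outside Definition 1.1.

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 2.4

Let $N_u\subset V_D$ consist of the functions that are constant on the fiber over $u$. Its dimension is minimal on an open set $O$ of full measure, and $N_u$ varies continuously there.

*Claim. If $v\in N_{u'}$ for some $u'\in O$, then $v$ is conditionally normal on every fiber $u\in U$, under every member.*

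Put $q=q_{D-1}$. Choose $u_1,\dots,u_q\in U\cap O$, arbitrarily close to $u'$, whose evaluations form a basis of $V_{D-1}^*$. By Lemma 2.1,
$$F(\ell,u)=\sum_a\lambda_aF(\ell,u_a)+C$$
with $\lambda_a$ and $C$ independent of $\ell$. Choose $v_a\in N_{u_a}$ close to $v$. Since $F(\cdot,u_a)$ is affine in the direction $v_a$, we get $\partial_{v_1}^2\cdots\partial_{v_q}^2F(\cdot,u)=0$. In the limit, $\partial_v^{2q}F(\cdot,u)=0$. Marcinkiewicz's theorem proves the claim.

A nonconstant analytic function with a critical point on the fiber has an unbounded density. So a conditionally normal statistic is either constant or strictly monotone. In particular it is constant if it is even under the transposition $(12)$.

Suppose now that some $v\in N_{u'}$, with $u'\in O$, is not in $V^0$. We show that $D$ is separated.

On a generic fiber, $v$ is strictly monotone and stays normal under every small tilt. A ratio of normal densities is the exponential of a quadratic. So on this fiber every element of $V_D$ is a polynomial of degree at most two in $v$. The even part of $v$ lies in $N_{u'}$, so it is constant on fibers, and we may take $v$ odd. Two facts follow.

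- Every odd statistic is a multiple of $v$ on a generic fiber, and hence is conditionally normal.
- The even statistics have dimension at most one modulo $V^0$. Indeed, they restrict to $\operatorname{span}(1,v^2)$, and one that is constant on a fiber over $O$ lies in $V^0$ by the claim. So the 3-cycles of $\{3,\dots,D\}$ act trivially on them modulo $V^0$.

By symmetry, both facts hold for every pair of parts.

Let $\pi=(456)$ and $W=(1-\pi)V_D$. For $i,j\le3$, an element of $W$ that is even under $(ij)$ is killed by $\partial_{ij}$. Decompose $W$ into irreducible components under the permutations of $\{1,2,3\}$.

- A trivial component is even, so it is killed by $\partial_{12}$.
- A sign component vanishes at $w=s/2$ and at $w=x_3$. On generic fibers with $x_3<s$ it is normal and not strictly monotone, so it vanishes. Hence it vanishes identically.
- A two-dimensional component is spanned by $f_1,f_2,f_3$ with sum zero, where $f_i$ is even under the transposition fixing $i$. With $x_4,\dots,x_D$ fixed, $f_i$ depends only on $x_i$. The relation $\sum f_i=0$ then forces each $f_i$ to be affine. So $f_1-f_2$ is bounded and normal on generic fibers, hence constant on them. The same is true of $f_1+f_2=-f_3$.

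Thus $\partial_{12}W=0$, and $D$ is separated.

Consequently, if $D$ is not separated, then $N_u=V^0$ on $O$. This says that the vectors $\gamma_u'(w)$ span $Z$.

The kernel of the action on $Z$ is a normal subgroup of the symmetric group on $\{3,\dots,D\}$. It contains no 3-cycle, so it is trivial. Finally, a faithful representation of $(\mathbb Z/3)^n$ has dimension at least $n$. ∎

### A.2 Proof of Lemma 2.5

**Step 1: the map $G=\partial_{12}T:\mathcal S_D\to Z$ has generic rank at least $n$.**

The group generated by $n$ disjoint 3-cycles of $\{3,\dots,D\}$ acts faithfully on $\partial_{12}V_D$. Choose complex eigenfunctions $f_1,\dots,f_n$ in this space whose characters form a basis of the dual group.

Expand them at the barycenter, in complex linear coordinates $z_i$ that are eigenvectors of the group. Let $z^{\alpha_j}$ be the lowest monomial of $f_j$ in a graded monomial order. It has the same character as $f_j$. So the vectors $\alpha_j$ are independent modulo 3, and hence over $\mathbb Q$.

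Some $n\times n$ minor of the matrix $(z_i\,\partial f_j/\partial z_i)$ therefore has lowest term a nonzero multiple of $z^{\alpha_1+\dots+\alpha_n}$. This proves Step 1.

**Step 2: a rank count.**

Let $\rho_r$ be the generic rank of the map $\Sigma$ that sends $(u_1,\dots,u_r)$ to the sum of their evaluations in $V_{D-1}^*$. Put $\rho_0=0$. We claim that
$$\rho_r-\rho_{r-1}\ge n-2\qquad\text{for }1\le r\le k/2.\tag{7}$$

Take a generic tuple and a nonzero vector $(\dot u_a)\in\ker d\Sigma$. Extend this vector to a local vector field tangent to the level sets of $\Sigma$. By Fubini's theorem, almost every integral curve $(u_a(\tau))$ lies in $U^r$ for almost every $\tau$. By (2) and Lemma 2.2, the map
$$(w,\tau)\longmapsto\sum_a\gamma_{u_a(\tau)}(w_a)$$
is nowhere an immersion for these curves. By continuity, the same holds for the curve through our tuple.

Write $\gamma_a=\gamma_{u_a}$, and let $\zeta_a(w)$ be the derivative of $\gamma_u(w)$ in the direction $\dot u_a$. Wherever the vectors $\gamma_a'(w_a)$ are independent, we have shown that
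$$\sum_a\zeta_a(w_a)=\sum_ac_a(w)\,\gamma_a'(w_a)$$
with smooth coefficients $c_a$. Differentiating in $w_1$ gives
$$\zeta_1'(w_1)\in\operatorname{span}\{\gamma_1'(w_1),\gamma_1''(w_1),\gamma_2'(w_2),\dots,\gamma_r'(w_r)\}.$$

Fix a generic $w_1$. Each $\gamma_a'$ spans $Z$, and $2r\le k$. So we can make two choices of $(w_2,\dots,w_r)$ for which all $2r$ vectors involved are independent. Intersecting the two spans gives
$$\zeta_1'(w_1)\in\operatorname{span}\{\gamma_1'(w_1),\gamma_1''(w_1)\}.$$

Here $\zeta_1'$ is the derivative of $G$ along $\dot u_1$, and $\gamma_1''$ is its derivative along the fiber. By Step 1, the first components $\dot u_1$ of kernel vectors thus form a subspace of codimension at least $n-2$. That codimension equals $\rho_r-\rho_{r-1}$, which proves (7).

Summing (7) gives $\lfloor k/2\rfloor(n-2)\le q_{D-1}$. By (3),
$$q_D\le q_{D-1}+k\le\Big(1+\frac2{n-2}\Big)q_{D-1}+1 .$$
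For large $D$ we have $2/(n-2)\le7/D$. ∎

### A.3 Proof of Lemma 2.6

Suppose $D$ is not separated. Fix a generic $u\in U$, and write $\gamma=\gamma_u$. Let $\pi_1,\dots,\pi_8$ be disjoint 3-cycles of $\{3,\dots,D\}$.

**Step 1: for some nonempty product $\sigma$ of these cycles, a translate of $\sigma\gamma$ shares an arc with $\gamma$.**

Put $r=2^7$. Let $\gamma_1=\gamma,\dots,\gamma_r$ be the images of $\gamma$ under products of an even number of the cycles. Let $\tilde\gamma_1,\dots,\tilde\gamma_r$ be its images under products of an odd number. By the hypothesis and (2), the two corresponding convolutions are equal.

The tangents of each curve span $Z$, and $k\ge n\ge r$. So both sum maps are immersions almost everywhere, and the common measure is carried by countably many embedded patches of the second sum map. The first sum map sends a set of positive measure into one patch. By analyticity it sends an open set into that patch. Thus, on a small ball,
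$$\sum_a\gamma_a(w_a)=\sum_b\tilde\gamma_b(\tau_b(w)),\tag{8}$$
where $\tau$ is an analytic local diffeomorphism.

Shrink the ball so that any two of the $2r$ functions $w_a,\tau_b$ have differentials that are either everywhere or nowhere proportional. In the first case, each is a function of the other. Choose representatives $y_1,\dots,y_q$ of the resulting classes, normalized to vanish at the center. Note that $q\le2r$.

Consider analytic relations $\sum_jf_j(y_j)=0$ with $f_j(0)=0$. For $N\ge q-1$, the $N$th powers of $q$ pairwise nonproportional linear forms are linearly independent. So a relation is determined by its Taylor coefficients of order less than $q-1$. The relations therefore form a space of dimension at most $q^2\le4r^2$.

Pairing (8) with $v\in V_D$ gives such a relation. If some $w_a$ were alone in its class, its term in that relation would determine $v$ modulo $V^0$. That would give $n\le k\le4r^2$, which is false for large $D$.

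Hence, after relabeling, $\tau_a$ is a function of $w_a$ alone. By (8), each difference $\gamma_a-\tilde\gamma_a\circ\tau_a$ is constant. The case $a=1$ proves Step 1.

**Step 2: a connected curve cannot have this many symmetries.**

We use the normalization of curve germs (Chirka, 1989), in the following form. A nonconstant real-analytic curve factors locally as $\eta\circ\phi$, where both maps are real-analytic and $\eta$ extends injectively to a complex disc. Two such germs $\eta$ with the same center, whose images meet in points accumulating there, differ by a real-analytic change of parameter.

These germs, taken modulo change of parameter, therefore form a one-dimensional Hausdorff manifold, with the maps $\eta$ as charts. Every nonconstant analytic curve lifts continuously to it. Let $\mathcal M$ be the component containing the lift of $\gamma$. Give $V_D^*$ a permutation-invariant Euclidean norm. With arc length, $\mathcal M$ is isometric to an interval or a circle.

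Let $\Lambda$ be the group of maps $\xi\mapsto\sigma\xi+b$ that preserve $\mathcal M$, where $\sigma$ permutes $\{3,\dots,D\}$. An element acting trivially on $\mathcal M$ fixes $\gamma$ pointwise, so it is the identity by Lemma 2.4. Hence $\Lambda$ embeds in the isometry group of $\mathcal M$, and has an abelian subgroup of index at most two. The same is true of the group $P$ of its linear parts. In particular, the elements of order three in $P$ commute.

Call a triple *special* if it is an orbit of such an element. Two special triples that share two points $i,j$ coincide. Indeed, after passing to inverses we may assume $\sigma i=\sigma'i=j$, and then $\sigma j=\sigma\sigma'i=\sigma'\sigma i=\sigma'j$.

So every set of four indices contains a triple that is not special. Choose $\pi_1,\dots,\pi_8$ on eight disjoint such triples. By Step 1, a nonempty product of them lies in $P$. This makes one of the triples special, a contradiction. ∎

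### A.4 Proof of Theorem 3.2

Call $(s,t)$ *admissible* if $(s,t,z)\in U$ for some $z$. Almost every pair with $s+t<1$ is admissible. For such a pair, fix $z$ and let $\mu_{s,t}$ be the measure with Laplace transform $M_\theta(s,t,z)$. It is equivalent to the image of Lebesgue measure under the curve
$$C_s:\ w\longmapsto(\mathbf g(w),\mathbf g(s-w)),\qquad0<w<s .$$

**Step 1: no nonconstant $g\in\mathcal G$ has a finite limit at $0$.**

Suppose $g$ has a finite limit. Then $A_{s,t}(\lambda)=\int_0^se^{\ell_0+\lambda g(w)}dw$ is entire of exponential type. By (5), for small real $\lambda$,
$$\frac{A_{s,t}'}{A_{s,t}}-\frac{A_{t,s}'}{A_{t,s}}=c(\lambda)\cdot(\mathbf g(s)-\mathbf g(t)).$$
Solving for $c$ from $\kappa$ admissible pairs extends it meromorphically, and the identity then holds on $\mathbb C$.

At any $\lambda$, the residue of the left side is an integer. The residue of the right side is continuous in $(s,t)$ and vanishes when $s=t$. So all residues vanish, and $A_{s,t}$ and $A_{t,s}$ have the same zeros.

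By Hadamard's theorem, the two conditional laws of $g(w)$ are translates. The intervals $g((0,s))$ and $g((0,t))$ thus have equal length. Letting $t\to0$ shows that $g$ is constant.

**Step 2: $\kappa=1$.**

Suppose $\kappa\ge2$, and put $r=\kappa+1$. For $s\in(0,\frac12)^r$, let $m(s)\in\mathbb R^r$ be the vector of signed maximal minors of the matrix with columns $\mathbf g'(s_a)$. Each entry of $m$ is generically nonzero, and $\sum_am_a(s)\mathbf g'(s_a)=0$.

Let $t(\tau)$ be the integral curve of $m$ starting at $s$. The sum $\sum_a\mathbf g(t_a(\tau))$ is constant along it. Near a generic $s$, each map $(s,\tau)\mapsto(s_a,t_a)$ is a submersion. So for generic $s$ and almost every small $\tau$, all the pairs $(s_a,t_a)$ are admissible. Multiplying the identities (5) gives
$$\mu_{s_1,t_1}*\dots*\mu_{s_r,t_r}=\mu_{t_1,s_1}*\dots*\mu_{t_r,s_r}.$$

The measure class of the left side does not depend on $\tau$. By Lemma 2.2, the map
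$$(w,\tau)\longmapsto\Big(\sum_a\mathbf g(w_a),\ \sum_a\mathbf g(t_a(\tau)-w_a)\Big)$$
is not an immersion at $\tau=0$. Put $y=s-w$. At a generic point, a kernel vector $(\dot w,\dot\tau)$ satisfies $\dot w\in\mathbb Rm(w)$ and $\dot\tau\,m(s)-\dot w\in\mathbb Rm(y)$. By analyticity,
$$m(w)\wedge m(y)\wedge m(w+y)=0\quad\text{identically}.$$

Now take $w_1=w_2$ and $y_2=y_3$, with $w$ and $y$ otherwise generic. Then $m(w)$ and $m(y)$ are nonzero multiples of $e_1-e_2$ and $e_2-e_3$. The resulting points $w+y$ are dense in an open set. Hence $\sum_am_a\equiv0$.

Up to sign, this sum is the determinant with columns $(1,\mathbf g'(s_a))$. So the constant $1$ is a linear combination of the entries of $\mathbf g'$. Thus $x\in\mathcal G$, contrary to Step 1.

We now write $g$ for $\mathbf g$.

**Step 3: $g$ has no local extremum in $(0,\frac12)$.**

Let $s,t<\frac12$ satisfy $g(s)=g(t)$. Take points $(s_j,t_j,z_j)\in U$ tending to a point $(s,t,z)$ of $\mathcal S_{D-1}$. By (4) and (5), the Laplace transforms of $\mu_{s_j,t_j}$ and $\mu_{t_j,s_j}$ have a common finite limit near $\theta=0$. So these measures have a common weak limit.

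The support of that limit contains $C_s$, and consists of limits of points of the curves $C_{t_j}$. Such a point either lies on $C_t$ or has a coordinate equal to $g(t)$. Therefore every point of $C_s$ with neither coordinate equal to $g(s)$ lies on $C_t$.

Suppose $g$ has a local extremum at $s_0<\frac12$. Near $s_0$ there is an analytic involution $t(s)$ with $t'(s_0)=-1$ and $g(t(s))=g(s)$. For almost every $(x,y)$ with $x+y$ near $s_0$, we have found $x',y'$ such that
$$g(x')=g(x),\qquad g(y')=g(y),\qquad x'+y'=t(x+y).$$

Away from its countably many critical values, the equation $g(x')=g(x)$ has countably many analytic branches. So two branches satisfy $\tau_1(x)+\tau_2(y)=t(x+y)$ on a set of positive measure, and hence on an open set. Taking a mixed derivative gives $t''=0$, so $t(s)=2s_0-s$.

By analyticity, $g(s)=g(2s_0-s)$ on $(0,2s_0)$. Then $g(0+)=g(2s_0)$ is finite, contrary to Step 1.

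After a change of sign, $g$ is thus strictly increasing on $(0,\frac12)$. By Step 1, $g(0+)=-\infty$.

**Step 4: $g'$ is a power.**

Fix $a>0$. Identity (5) continues analytically along $\theta=\lambda(a,1)$ for all $\lambda>0$. Take logarithms, divide by $\lambda$ and let $\lambda\to\infty$. By continuity in $s$, we obtain
$$\max_{0<w<s}\{a\,g(w)+g(s-w)\}=c(a)g(s)+d(a),\qquad0<s<\tfrac12 .$$
Letting $s\to0$ shows that $c(a)>0$. The left side is convex in $a$. Using two values of $s$, we see that $c$ and $d$ are differentiable outside a countable set.

Take $a$ outside that set. Varying $a$ and $s$ shows that every maximizer $w$ satisfies
$$g(w)=c'(a)g(s)+d'(a),\qquad a\,g'(w)=g'(s-w)=c(a)g'(s).$$
The first equation makes $w$ a continuous function of $s$. Away from the isolated zeros of $g'$, the two equations give $dw/ds=ac'(a)/c(a)$. As $0<w<s$, it follows that $w=ps$ for a constant $p\in(0,1)$.

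Fix $s$ with $g'(s)\ne0$. Since $a=g'((1-p)s)/g'(ps)$, uncountably many values of $p$ occur. Differentiating the identity $a\,g'(ps)=c(a)g'(s)$ shows that the function $xg''(x)/g'(x)$ takes the same value at all these points $ps$. So it is constant, and $g'(x)=Cx^{-\beta-1}$ on $(0,1)$. Finally, $g(0+)=-\infty$ gives $\beta\ge0$. ∎
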